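# Does It Help to Know What to Forget? The Complexity of Unlearning Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The unlearning complexity ratio compares the cost of certified machine unlearning with the cost of retraining. For Lipschitz, strongly convex losses, it has been bounded only for methods that ignore the forget set and compute one gradient per sample. We bound it for all algorithms, with access to the forget set and to oracles of any order.

Let $\rho$ be the forget-to-retain ratio, $d$ the dimension and $\bar e$ the relative target excess risk. For $\bar e\lesssim\rho^2$, the ratio of sample complexities is
$$\min\{1,\ d^{3/2}\rho^2/\sqrt{\bar e}\}$$
up to a logarithmic factor. It is the same for approximate and for exact unlearning. The accuracy at which retraining becomes unavoidable therefore scales as $\rho^4$ rather than $\rho^2$. Above it, an ordinarily trained model can be unlearned exactly at a small fraction of the cost of retraining. Our bounds give the whole phase diagram in every fixed dimension $d\ge2$. They also show that the forget set brings no minimax gain once $d\rho\ge1$.

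## 1 Introduction

| Relative target $\bar e$ | One gradient per sample, no forget set (Van Waerebeke et al., 2025) | All algorithms (this paper) |
|---|---|---|
| $\bar e\lesssim\rho^4$ | $1$ | $1$ |
| $\rho^4\lesssim\bar e\lesssim\rho^2$ | $1$ | $\rho^2/\sqrt{\bar e}$ |
| $\rho^2\lesssim\bar e\lesssim\rho^2/\epsilon^2$ | $1$ | $\sqrt{\bar e}$ |
| $\rho^2/\epsilon^2\lesssim\bar e\lesssim\rho/\epsilon$ | at most $\rho^2/(\epsilon^2\bar e)$ | $\rho/\epsilon$ |
| $\bar e\gtrsim\rho/\epsilon$ | $0$ | $0$ |

*Table 1. Phase diagram of the complexity ratio for $(\epsilon,\delta)$-unlearning, for fixed $d\ge 2$ and $\rho\le\epsilon$, up to logarithmic factors. For exact unlearning, the third row extends to constant $\bar e$.*

Machine Unlearning (MU) is useful only when it is cheaper than training again on the remaining data. Van Waerebeke et al. (2025) turned this comparison into a minimax problem. They found an inefficient regime, $\bar e\lesssim\rho^2/\epsilon^2$, in which unlearning saves at most a constant factor. For exact unlearning, this regime covers every accuracy.

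Their algorithms never see the data to be forgotten, and they query each retained sample once. They left open the case of higher-order methods and of methods that use the forget set. These cases decide whether the inefficient regime is a limit of unlearning itself.

For smooth losses, the forget set is known to help, because gradients at the trained model predict gradients nearby (Van Waerebeke et al., 2026). This fails in the original function class, where a sample gradient can change by a constant over an arbitrarily short distance. We show that convexity alone still gives a polynomial gain, and we find its size.

**Contributions.**

- We prove a lower bound for all unlearning algorithms (Theorem 1). It holds for finitely supported data, even if the forget set is given for free.
- We give an algorithm that needs neither smoothness nor any change to training, and that also achieves exact unlearning (Theorem 2).
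- The two bounds match up to logarithmic factors at high accuracy, in fixed dimension, and when $d\rho\ge1$ (Corollary 1). Elsewhere they differ by at most a further factor $d$.
- We show that the gain needs both the forget set and repeated queries to each sample (Proposition 2).

## 2 Related Work

**Certified Unlearning.** Standard methods add noise to a Newton step (Guo et al., 2020; Sekhari et al., 2021) or to fine-tuning (Neel et al., 2021). Doikov and Koloskova (2026) give fast full-batch second-order methods for quasi-self-concordant losses. Exact methods usually modify training (Bourtoule et al., 2021; Ullah et al., 2021). Bermudez et al. (2026) give a variational description of exact unlearning when the learner is a Gibbs measure.

**Comparisons with Retraining.** The closest algorithm is VRU (Van Waerebeke et al., 2026). It uses the forget set to build a control variate in the style of Johnson and Zhang (2013), and we use the same control variate. Its bound on the ratio is $\widetilde O(\kappa_\ell^3d\rho^2/\epsilon^2)$, where $\kappa_\ell$ is the condition number. This is vacuous without smoothness, and also for exact unlearning.

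Xie et al. (2026) prove minimax bounds for estimating the retain optimum from the trained model, the forget set and a retained subsample. Their bounds concern estimation error rather than certification. Regehr et al. (2026) study the best statistical risk for smooth losses when access to the data is unlimited.

**Sampling.** Gibbs distributions are a standard tool in private non-smooth optimization (Gopi et al., 2022). Our sampler combines Poisson auxiliary variables (Zhang and De Sa, 2019), coupling from the past (Propp and Wilson, 1996; Murdoch and Green, 1998) and the Poisson coin of Beskos et al. (2006). The new step is a uniform minorization with a batch size that is nearly linear in the Lipschitz constant.

## 3 Problem Setup

**Notations.** The letters $c$ and $C$ denote small and large universal positive constants. The letter $e$ always denotes the target excess risk. We write $\mathrm{TV}$ for total variation and $\mathrm{KL}$ for relative entropy.

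### 3.1 Learning and Unlearning Setups

Let $d\ge2$ and $\Theta=\mathbb B(0,L/2\mu)\subset\mathbb R^d$.

**Assumption 1.** For every $\xi$, the loss $\ell(\cdot,\xi)$ is differentiable and $\mu$-strongly convex on $\Theta$, with gradients of norm at most $L$.

The training distribution is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, where $r_f\in(0,1/2]$. Let $\mathcal L$ and $\mathcal L_r$ be the expected losses under $\mathcal D$ and $\mathcal D_r$. Let $\theta^*$ and $\theta_r^*$ be their minimizers over $\Theta$.

An *instance* is a triple $(\ell,\mathcal D_r,\mathcal D_f)$ that satisfies Assumption 1 and $\nabla\mathcal L(\theta^*)=0$. These are the hypotheses of Van Waerebeke et al. (2025). We set
$$\rho=\frac{r_f}{1-r_f},\qquad e_0=\frac{L^2}{8\mu},\qquad \bar e=\frac e{e_0}.$$
By rescaling, we take $L=\mu=1$ from now on. Then $\Theta$ has diameter $1$ and $\bar e=8e$.

### 3.2 Unrestricted Algorithms

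An unlearning algorithm receives $\ell$, $r_f$ and $\theta^*$. It draws independent samples from $\mathcal D_r$ and $\mathcal D_f$, processes them in any way, and outputs a point of $\Theta$. A retraining algorithm receives only $\ell$ and samples from $\mathcal D_r$.

The *time* of an algorithm is the expected number of samples it draws. This model covers stochastic oracles of every order. Proposition 1 counts individual loss evaluations instead.

### 3.3 Unlearning Guarantees

**Definition 1** (Van Waerebeke et al., 2025). An algorithm satisfies $(\epsilon,\delta)$-unlearning if its output laws $Q,Q'$ on any two instances sharing $(\ell,\mathcal D_r)$ obey
$$Q(E)\le\exp(\epsilon)\,Q'(E)+\delta\quad\text{for all events }E.$$

We assume either that $0<\epsilon<1$ and $0<\delta\le\epsilon/100$, or that $\epsilon=\delta=0$. The second case is *exact* unlearning. We put $\kappa=\epsilon^{-1}\sqrt{2\ln(1.25/\delta)}$, with $\kappa=1/\epsilon=\infty$ in the exact case.

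### 3.4 Minimax Computation Times

Consider the $(\epsilon,\delta)$-unlearning algorithms whose output $\theta$ satisfies $\mathbb E\,\mathcal L_r(\theta)-\mathcal L_r(\theta_r^*)\le e$ on every instance. Let $T_e^U$ be the infimum of their worst-case times over instances. Define $T^S_e$ in the same way for retraining. The unlearning complexity ratio is $T_e^U/T_e^S$.

## 4 Regimes of Unlearning Complexity

Our bounds involve two length scales:
$$s_-=\min\{\rho/\epsilon,\ \sqrt{\bar e/d}\},\qquad s_+=\min\{\kappa\rho,\ \sqrt{\bar e/d}\}.$$
They are equal for exact unlearning. Otherwise they differ by a factor of at most $\sqrt{2\ln(1.25/\delta)}$. We assume $\bar e\le c$ throughout. The proofs are in the appendices.

### 4.1 Retraining and the Trivial Regime

The next lemma restates the baselines of Van Waerebeke et al. (2025) in our model. Its bound on the ratio is the better of retraining and "noise and fine-tune".

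**Lemma 1.** We have $T_e^S=\Theta(1/\bar e)$ and $T^U_e/T^S_e\le C\,ds_+^2/\bar e$. If $\bar e\ge C\sqrt d\,\kappa\rho$, then $T_e^U=0$.

### 4.2 Inefficient Unlearning Regime

**Theorem 1 (Lower bound for all algorithms).** If $\bar e\le c\sqrt d\,\rho/\epsilon$, then
$$\frac{T_e^U}{T_e^S}\ \ge\ c\,\min\left\{\frac{ds_-^2}{\bar e},\ \ ds_-\left(1+\frac{d\rho^2}{\bar e}\right)\right\}.$$
This holds even if $\mathcal D_r$ has finite support and $\mathcal D_f$ is a single point known to the algorithm.

In particular, the ratio is $\Omega(1)$ whenever $\bar e\le c\min\{1,\,d^3\rho^4,\,d\rho^2/\epsilon^2\}$.

The main hard instances use hinge losses that are active at $\theta_r^*$. For each coordinate that has to be learned, some forget point moves $\theta^*$ to a place where the corresponding hinges are inactive. The trained model and the forget set then reveal nothing about that coordinate. Definition 1 transfers the resulting error to every other forget set, so the errors of all coordinates add up.

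### 4.3 Efficient Unlearning Regime

**Algorithm 1 (Noise and resample).**

1. Set $\beta=2d/e$ and $\sigma=2\kappa\rho$. Draw $\tilde\theta=\theta^*+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$.
2. Output an exact sample from the density on $\Theta$
$$\pi(\theta)\ \propto\ \exp\left(-\beta\mathcal L_r(\theta)-\frac{\|\theta-\tilde\theta\|^2}{2\sigma^2}\right).\tag{1}$$

For exact unlearning, omit $\tilde\theta$ and the last term of (1). If $\beta\sigma<1$, skip step 2 and output the projection of $\tilde\theta$ on $\Theta$.

Step 2 may use $\theta^*$ and the forget set freely, because the law of its output does not depend on them once $\tilde\theta$ is fixed. We use them to write $\beta\mathcal L_r$ as a quadratic plus an average of *nonnegative* convex functions that are small at $\theta^*$. The following result then applies.

**Lemma 2 (Exact sampling from an anchor).** Let $z\in\Theta$, $a\ge d$, $0<s\le1$ and $G\ge1/s$. Let $V(y)=\|y-y_0\|^2/(2s^2)$ for some $y_0\in\mathbb R^d$, and suppose $V(z)\le a$. Let $\psi:\Theta\to[0,\infty)$ be a random convex $G$-Lipschitz function with $\psi(z)\le a$. Then one can sample exactly from the density proportional to $\exp(-V-\mathbb E\psi)$ on $\Theta$, using an expected number
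$$O\big(Gsa\,\ln^{3/2}(2Ga)\big)$$
of independent copies of $\psi$.

**Theorem 2 (Noise and resample efficiency).** Algorithm 1 satisfies $(\epsilon,\delta)$-unlearning, including when $\epsilon=\delta=0$. Its expected excess risk is at most $e$, and it gives
$$\frac{T_e^U}{T_e^S}\ \le\ C\,ds_+\left(d+\frac{d\rho^2}{\bar e}\right)\ln^{3/2}\frac d{\bar e}.$$

**Corollary 1 (Matching bounds).**

(a) *High accuracy.* If $\bar e\le c\rho^2$, then for every $d\ge2$ and every budget considered, exact or approximate,
$$c\min\left\{1,\frac{d^{3/2}\rho^2}{\sqrt{\bar e}}\right\}\le\frac{T_e^U}{T_e^S}\le C\min\left\{1,\frac{d^{3/2}\rho^2}{\sqrt{\bar e}}\ln^{3/2}\frac d{\bar e}\right\}.$$

(b) *Fixed dimension.* Table 1 holds up to factors that depend only on $d$, and up to powers of $\ln(1/\bar e)$ and, when $\delta>0$, of $\ln(1/\delta)$.

(c) *High dimension.* If $d\rho\ge1$ and $\bar e\le c\sqrt d\rho/\epsilon$, then
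$$c\min\left\{1,\frac{d\rho^2}{\epsilon^2\bar e}\right\}\le\frac{T_e^U}{T_e^S}\le C\min\left\{1,\frac{d\kappa^2\rho^2}{\bar e}\right\}.$$

*Proof.* Combine Lemma 1 with the two theorems. In (a), we have $s_-=s_+=\sqrt{\bar e/d}$ and $d\le d\rho^2/\bar e$. In (b), both bounds reduce to $\min\{s^2/\bar e,\ s(1+\rho^2/\bar e)\}$ with $s=s_\pm$. In (c), the second term of Theorem 1 divided by the first is
$$\frac{\bar e+d\rho^2}{s_-}\ge\frac{2\rho\sqrt{d\bar e}}{s_-}\ge2d\rho\ge 2.\qquad\square$$

### 4.4 Discussion

**How much can be forgotten efficiently.** Van Waerebeke et al. (2025) consider the scaling $\bar e=1/n$, $\rho=k/n$. At constant budget, their method beats retraining up to $k\approx(n/d)^{1/2}$. Theorem 2 gives exact unlearning with ratio
$$\widetilde O\left(\sqrt{d^3/n}+k^2(d/n)^{3/2}\right).$$
For $n\gg d^3$, unlearning thus beats retraining up to $k\approx(n/d)^{3/4}$. By Theorem 1, this exponent is optimal.

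**Counting evaluations.** We make no claim about the internal computation of the exact sampler. For $\delta>0$ it has an efficient substitute.

**Proposition 1.** For $\delta>0$, there is an $(\epsilon,\delta)$-unlearning algorithm with excess risk at most $e$ that uses only loss values and gradients. Its expected number of evaluations is at most the time bound of Theorem 2 multiplied by a polynomial in $d$ and $\ln(1/(\bar e\delta))$.

For fixed $d$ and $\delta>0$, Table 1 therefore also holds when every evaluation is charged.

**Both resources are needed.** The gain does not come from allowing a random running time, and neither added resource gives it alone.

**Proposition 2.** Let $\bar e\le c\,d\rho^2/\epsilon^2$. An unlearning algorithm with excess risk at most $e$ needs time $\Omega(1/\bar e)$ in each of the following cases:

(a) it knows $\mathcal D_f$, but observes each retain sample only through its gradient at one chosen point;

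(b) it has unrestricted access to retain samples, but no access to $\mathcal D_f$.

## 5 Conclusion

Without smoothness, unlearning has an inefficient regime that no algorithm avoids. For small forget sets, this regime is much smaller than the first-order theory suggests. Just above it, the optimal time is $d^{3/2}\rho^2/\bar e^{3/2}$ up to a logarithmic factor, for exact and approximate unlearning alike.

Two questions remain open. When $\bar e\gg\rho^2$ and $d\rho\ll1$, our bounds differ by up to $\min\{d,\bar e/\rho^2\}$, besides logarithms. We also do not know the optimal power of $d$ when evaluations are counted instead of samples.

## Appendix A. Upper Bounds

Since $\nabla\mathcal L(\theta^*)=0$, we have
$$\nabla\mathcal L_r(\theta^*)=-\rho\,\mathbb E_{\xi'\sim\mathcal D_f}\nabla\ell(\theta^*,\xi').\tag{2}$$
Strong convexity then gives $\|\theta^*-\theta_r^*\|\le\rho$. Two trained models with the same $\mathcal D_r$ are thus within distance $2\rho$. By the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1), $\tilde\theta$ satisfies the inequality of Definition 1. So does any output whose conditional law given $\tilde\theta$ depends only on $(\ell,\mathcal D_r)$.

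### A.1 Proof of Lemma 1

Projected SGD retrains in $O(1/e)$ steps (Bubeck, 2015, Theorem 6.2). The matching lower bound is proved in Appendix B.4.

The projection of $\tilde\theta$ on $\Theta$ has mean squared distance at most $D^2=\rho^2+d\sigma^2$ from $\theta_r^*$. Its excess risk is at most $D$, so no sample is needed if $e\ge D$.

Otherwise, run $T$ steps of averaged projected SGD from this point, with step size $D/\sqrt T$. The excess risk is at most $D/\sqrt T$, so $T=O(d\kappa^2\rho^2/e^2)$ suffices. Taking the better of this and retraining gives $T_e^U=O(ds_+^2/e^2)$. $\square$

### A.2 Proof of Theorem 2

The unlearning guarantee follows from the remark after (2). In the exact case, (1) depends only on $(\ell,\mathcal D_r)$, and we use the conventions $\sigma^{-1}=0$ and $Z=0$.

If $\beta\sigma<1$, the projection of $\tilde\theta$ has excess risk at most $\rho+\sigma\sqrt d\le2\sigma\sqrt d\le e$, and it uses no samples. Assume now that $\beta\sigma\ge1$.

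*Risk.* Apply Lemma C.1 to the potential in (1), and bound its minimum by its value at $\theta_r^*$. This gives
$$\beta\,\mathbb E[\mathcal L_r(\theta)-\mathcal L_r(\theta_r^*)]\le d+\frac{\mathbb E\|\theta_r^*-\tilde\theta\|^2}{2\sigma^2}\le d+\frac d2+\frac18\le2d=\beta e.$$

*Time.* Draw $\xi\sim\mathcal D_r$ and $\xi'\sim\mathcal D_f$. With $u=\theta-\theta^*$, define
$$\psi(\theta)=\beta\Big[\ell(\theta,\xi)-\ell(\theta^*,\xi)-\big\langle\nabla\ell(\theta^*,\xi)+\rho\nabla\ell(\theta^*,\xi'),\,u\big\rangle-\tfrac14\|u\|^2+\rho^2\Big].$$
This function is convex and $4\beta$-Lipschitz, and $\psi(\theta^*)=\beta\rho^2$. By strong convexity,
$$\psi(\theta)\ge\beta\left(\tfrac14\|u\|^2-\rho\|u\|+\rho^2\right)\ge0.$$

By (2), $\mathbb E\psi(\theta)+\frac\beta4\|u\|^2$ equals $\beta\mathcal L_r(\theta)$ up to an additive constant. Hence (1) is proportional to $\exp(-V-\mathbb E\psi)$, where $V$ is the function
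$$\frac\beta4\|\theta-\theta^*\|^2+\frac{\|\theta-\tilde\theta\|^2}{2\sigma^2}$$
minus its minimum over $\mathbb R^d$.

Lemma 2 applies with
$$z=\theta^*,\qquad G=4\beta,\qquad s^{-2}=\beta/2+\sigma^{-2},\qquad a=d+\beta\rho^2+\|Z\|^2/2.$$
Indeed $s\le\min\{\sigma,\sqrt{e/d}\}\le1$, and $Gs\ge1$ because $\beta\sigma\ge1$ and $\beta\ge1$.

We average over $Z$ using the Cauchy–Schwarz inequality. Since $\mathbb Ea^2=O((d+\beta\rho^2)^2)$ and $\mathbb E\ln^3(2Ga)=O(\ln^3(d/e))$, the time is
$$O\big(\beta s_+(d+\beta\rho^2)\ln^{3/2}(d/e)\big).$$
Dividing by $T_e^S=\Theta(1/e)$ proves the theorem. $\square$

### A.3 Proof of Lemma 2

Write $\Psi=\mathbb E\psi$, $U=V+\Psi$ and $\Lambda=\ln(2Ga)$. Define
$$r=2s\sqrt{5a+(d+1)\ln G},\qquad K=\Theta\cap\mathbb B(z,r),\qquad k=96a+21+d\ln(3G).$$
We have $r=O(s\sqrt{a\Lambda})$ and $k=O(a\Lambda)$. For $C$ large enough, $N=CGsa\Lambda^{3/2}$ therefore satisfies
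$$N\ge8(a+Gr),\qquad N\ge2kGs\sqrt{2\ln(4N)}.\tag{3}$$
In particular, $0\le\psi\le N/8$ on $K$.

Steps 1 to 3 sample from $\pi_K=\mathbf 1_K\exp(-U)/Z_K$, where $Z_K$ is the normalizing constant. Step 4 adds the mass outside $K$.

**Step 1: an invariant random kernel.** A *batch* $\omega$ consists of a Poisson$(N)$ number of independent pairs $(\psi_i,u_i)$. Here $\psi_i$ is a copy of $\psi$, and $u_i$ is an independent uniform variable on $[0,N]$.

On $K$, put $f_i=-\ln(1-\psi_i/N)$. This function is convex and $2G/N$-Lipschitz, and $\psi_i/N\le f_i\le2\psi_i/N$. For a set $S$ of indices, let $\nu_S$ be the law on $K$ with density proportional to $\exp(-F_S)$, where
$$F_S=V+\sum_{i\in S}f_i.$$
Define a Markov kernel on $K$ by
$$M_\omega(x,\cdot)=\nu_{S(x)},\qquad S(x)=\{i:u_i>\psi_i(x)\}.$$

We claim that $\mathbb EM_\omega$ preserves $\pi_K$. Given $x$, the kept functions $(\psi_i)_{i\in S(x)}$ form a thinned Poisson process. Its density with respect to the unthinned process is $\exp(\Psi(x))\prod_i(1-\psi_i(x)/N)$, where the product is over the kept functions.

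If $x\sim\pi_K$, the factor $\exp(\Psi(x))$ cancels. The joint density of $x$ and the kept functions is then proportional to $\exp(-F_S(x))$. So $\nu_S$ is the conditional law of $x$ given the kept functions, and resampling from it preserves $\pi_K$.

**Step 2: two batches give a uniform minorization.** Let $\omega,\omega'$ be independent batches, with primes marking the objects of the second. For $y\in K$, define
$$W(y)=\frac1N\sum_{i:\,u_i>N/2}\psi_i(y),$$
$$R(y)=\#\{i:u_i'\le\psi_i'(y)\},\qquad R^+(y)=\#\{i:u_i'\le\psi_i'(y)+1\}.$$
Thus $R(y)$ is the number of functions that the second batch discards at $y$.

The variable $R^+(y)$ is Poisson with mean $\Psi(y)+1$, so $\mathbb E\exp(R^+(y))\le\exp(2\Psi(y)+2)$. Since $1-\exp(-t)\ge t/2$ on $[0,1]$, we also have
$$\mathbb E\exp(-8W(y))=\exp\Big(-\tfrac N2\,\mathbb E\big[1-\exp(-8\psi(y)/N)\big]\Big)\le\exp(-2\Psi(y)).$$
By independence, $\mathbb E\exp(R^+(y)-8W(y))\le\exp(2)$.

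Fix a $1/G$-net of $K$ with at most $(3G)^d$ points. Call $(\omega,\omega')$ *good* if both batches have at most $2N$ elements and
$$R^+\le8W+5+d\ln(3G)\quad\text{on the net}.$$
By the inequalities of Chebyshev and Markov, the pair is good with probability at least $1-2/N-\exp(-3)\ge1/2$. The algorithm can check whether a pair is good.

Fix a good pair. Moving from $y$ to its nearest net point changes each $\psi_i$ and $\psi'_i$ by at most $1$, and $W$ by at most $2$. Therefore
$$R(y)\le8W(y)+21+d\ln(3G)\qquad\text{for all }y\in K.\tag{4}$$

*First transition.* For every $x\in K$, the set $S=S(x)$ contains all $i$ with $u_i>N/2$. Hence $F_S\ge W$. Also $F_S(z)\le a+2N\cdot2a/N=5a$, so Lemma C.1 gives $\mathbb E_{\nu_S}W\le6a$. Markov's inequality gives $\nu_S(W\le12a)\ge1/2$, and (4) yields
$$M_\omega(x,\{R\le k\})\ge1/2\qquad\text{for all }x\in K.\tag{5}$$

*Second transition.* Let $\nu'$ be the law built from all functions of $\omega'$, and put $g_i=f_i'-\mathbb E_{\nu'}f_i'$. By Lemma C.2 and a union bound over at most $2N$ indices, the set
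$$A=\Big\{y\in K:\ g_i(y)\ge-\tfrac{2Gs}N\sqrt{2\ln(4N)}\ \text{ for all }i\Big\}$$
satisfies $\nu'(A)\ge1/2$.

Suppose $R(y)\le k$, and let $g$ be the sum of the $g_i$ over the indices discarded at $y$. Then $M_{\omega'}(y,\cdot)$ has density $\exp(g)/\mathbb E_{\nu'}\exp(g)$ with respect to $\nu'$. By (3), we have $g\ge-1$ on $A$. Since $g$ is centered and $2kG/N$-Lipschitz, Lemma C.2 and (3) give $\mathbb E_{\nu'}\exp(g)\le\exp(1/2)$.

Combining these bounds with (5), we get for every $x\in K$
$$M_\omega M_{\omega'}(x,\cdot)\ \ge\ \tfrac12\exp(-\tfrac32)\,\nu'(\cdot\cap A)\ \ge\ \tfrac1{20}\,\nu'(\cdot\mid A).\tag{6}$$

**Step 3: exact sampling on $K$.** For a pair $B=(\omega,\omega')$, let $\alpha_B=1/20$ if $B$ is good, and $\alpha_B=0$ otherwise. By (6), we can write
$$M_\omega M_{\omega'}(x,\cdot)=\alpha_B\lambda_B+(1-\alpha_B)H_B(x,\cdot).$$
The probability measure $\lambda_B$ and the Markov kernel $H_B$ are determined by $B$.

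Draw independent pairs $B_1,B_2,\dots$, each with a coin of success probability $\alpha_{B_i}$. Stop at the first success, at index $n$. Draw a point from $\lambda_{B_n}$, and apply $H_{B_{n-1}},\dots,H_{B_1}$ in this order.

Put $\bar\lambda=\mathbb E[\alpha_B\lambda_B]$ and $\bar H=\mathbb E[(1-\alpha_B)H_B]$. The output has law $\sum_{j\ge0}\bar\lambda\bar H^j$. By Step 1, $\pi_K=\bar\lambda+\pi_K\bar H$. The kernel $\bar H$ has mass at most $39/40$ from every point, so iterating this identity gives $\pi_K=\sum_{j\ge0}\bar\lambda\bar H^j$.

The output is thus an exact sample from $\pi_K$. Since $\mathbb En\le40$, Wald's identity bounds the expected number of copies of $\psi$ by $80N$.

**Step 4: the mass outside $K$.** Let $K_0=z+(\Theta-z)/G$. This set lies in $K\cap\mathbb B(z,1/G)$ and has volume $G^{-d}\,\mathrm{vol}(\Theta)$.

For $x\in K_0$, we have $V(x)+\psi(x)\le(2a+1)+(a+1)\le4a$. For $y\in\Theta\setminus K$, we have $V(y)\ge r^2/(4s^2)-a$. For such $x$ and $y$, the choice of $r$ gives
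$$\chi:=V(y)+\psi(y)-V(x)-\psi(x)-(d+1)\ln G\ \ge\ 0.$$
On these pairs, define
$$w(x,y)=G^{-1}\exp(-\mathbb E\chi)=G^d\exp(U(x)-U(y)),$$
and set $w=0$ on all other pairs.

A coin with success probability $w(x,y)$ costs at most $2$ copies of $\psi$ in expectation. Indeed, $\chi$ lies in a known interval $[\chi_0,\chi_0+2G]$ with $\chi_0\ge0$. First toss a coin of probability $G^{-1}\exp(-\chi_0)$, and fail if it fails. Otherwise draw a Poisson$(2G)$ number of copies $\chi_i$, with independent uniform marks in $[0,2G]$. Succeed if every mark exceeds its $\chi_i-\chi_0$. This last event has probability $\exp(\chi_0-\mathbb E\chi)$.

Now repeat the following round until it produces an output.

1. Draw $x\sim\pi_K$ by Step 3.
2. With probability $1/2$, output $x$.
3. Otherwise draw $y$ uniformly in $\Theta$, and output it with probability $w(x,y)$.

For $y\notin K$,
$$\frac1{\mathrm{vol}(\Theta)}\int w(x,y)\,\pi_K(dx)=\frac{\exp(-U(y))}{Z_K}.$$
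One round therefore has output density $\exp(-U)/(2Z_K)$ on all of $\Theta$. The final output has the required law, and the expected number of rounds is at most $2$. $\square$

### A.4 Proof of Proposition 1

Run Algorithm 1 with parameters $e/2$ and $\delta/2$. Let $\zeta=\min\{\delta/8,e/2\}$. We make three changes to the sampler, each of which costs at most $\zeta/3$ in total variation.

1. Increase $a$ by $\ln(3/\zeta)$. Then $w\le\zeta/3$ everywhere, so the target has mass at most $\zeta/3$ outside $K$. Omit Step 4.
2. Replace Step 3 by $O(\ln(1/\zeta))$ forward steps of the chain, started at $\theta^*$. This suffices because, by (6), the averaged two-step kernel contracts total variation by a factor $39/40$.
3. Sample each $\nu_S$ approximately, using Lemma C.3.

The set $K$ contains the ball $K_0$, of radius $1/(2G)$. The range of $F_S$ on $K$ is $O(a\Lambda+|S|)$. Once the values and gradients at $\theta^*$ are stored, one evaluation of $F_S$ costs $|S|$ loss values. This gives the stated count.

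The excess risk is at most $e/2+\zeta\le e$. The additive privacy parameter is at most $\delta/2+(1+\exp(\epsilon))\zeta\le\delta$. $\square$

## Appendix B. Lower Bounds

An exact algorithm satisfies every budget. It is therefore enough to treat $\epsilon>0$, and the exact case follows by taking $\epsilon$ small. Put $J=\lfloor1/\epsilon\rfloor$, so that $J\ge1/(2\epsilon)$. Fix an unlearning algorithm with time at most $T$ and excess risk at most $e$.

We alternate changes of the forget set with changes of the retain set, as Van Waerebeke et al. (2025) do. We combine this with Assouad's method (see Acharya et al., 2021, for private versions). The new constraint is that a change of the retain set must leave both the trained model and the forget set unchanged.

### B.1 States and moves

A data point encodes a convex, differentiable, $1/2$-Lipschitz function $h$ on $\mathbb R^d$. Its loss is $\frac12\|\theta\|^2+h(\theta)$, which satisfies Assumption 1. For a retain distribution $P$, write $\mathcal L_P=\frac12\|\cdot\|^2+\mathbb E_Ph$. We use the smoothed hinge
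$$H_\tau(u)=\int_0^{\max(u,0)}\min\{1,v/\tau\}\,dv.$$
Its slope is $0$ for $u\le0$ and $1$ for $u\ge\tau$. Moreover $H_\tau(u)\ge u/2$ for $u\ge\tau$.

A *state* is a pair $(P,z)$ with $\|z\|\le1/4$ and $\|\nabla\mathcal L_P(z)\|\le\rho/4$. To it we attach the single forget point
$$h=\langle v,\cdot\rangle,\qquad v=-z-\nabla\mathcal L_P(z)/\rho.$$
Then $\|v\|\le1/2$ and $\nabla\mathcal L_P(z)+\rho(z+v)=0$. We thus obtain an instance with $\theta^*=z$. Let $Q_{P,z}$ be the output law of the algorithm on this instance.

There are two kinds of moves between states, and both are symmetric.

- A *forget move* goes from $(P,z)$ to $(P,z')$. The two output laws satisfy Definition 1.
- A *retain move* goes from $(P,z)$ to $(P',z)$, where $\nabla\mathcal L_P(z)=\nabla\mathcal L_{P'}(z)$. The trained model and the forget point are unchanged.

The *cost* of a retain move is
$$\mathrm{TV}(Q_{P,z},Q_{P',z})\le\min\Big\{T\cdot\mathrm{TV}(P,P'),\ \sqrt{T\cdot\mathrm{KL}(P'\|P)/2}\Big\}.\tag{7}$$
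For the first bound, couple the samples optimally and sum the probabilities of disagreement over the samples that are read. The second follows from the chain rule for relative entropy and Pinsker's inequality. Both use the fact that the decision to read a sample is made before it is seen.

**Lemma B.1.** Let states be indexed by $b\in\{\pm1\}^m$, with $m\le d$. Suppose that any two states whose indices differ in one sign are joined by at most $2J$ forget moves and by retain moves of total cost at most $1/100$. Then, for some $b$, the output $\theta$ satisfies
$$\mathbb E\,\#\{j\le m:\ b_j\theta_j\le0\}\ge m/20.$$

*Proof.* Let $b_j=1$, and let $b'$ be $b$ with that sign flipped. Put $E=\{\theta_j>0\}$. Composing the moves gives
$$Q_b(E)\le\exp(2)\big(Q_{b'}(E)+2J\delta+\tfrac1{100}\big)\le\exp(2)\,Q_{b'}(E)+\tfrac14.$$
Hence $Q_b(E^c)+Q_{b'}(E)\ge\frac34\exp(-2)\ge\frac1{10}$. Average over $b$ and sum over $j$. $\square$

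### B.2 Inactive hinges

**Lemma B.2.** Let $\tau=11\sqrt{e/d}$. If $\tau\le\rho/80$ and $d\tau\le1/6$, then
$$T\ge c\min\{1/e,\ d^{3/2}\rho^2/e^{3/2}\}.$$

*Proof.* Let $m=\lfloor d/2\rfloor\ge d/3$. For $j\le m$, write $x_j=\theta_j$ and $y_j=\theta_{m+j}$. Set
$$\alpha=\frac{32\tau}\rho,\qquad p=\min\left\{\frac1m,\frac\tau{\alpha^2}\right\},\qquad\gamma=\frac{3\tau}p.$$
The hypotheses give $\alpha\le2/5$ and $\gamma=\max\{3m\tau,3\alpha^2\}\le1/2$.

For each $j$, let $P_b$ give mass $p(1\pm\gamma b_j)/2$ to the two functions
$$h_{j,\pm}(\theta)=\tfrac13H_\tau(4\tau\mp x_j+\alpha y_j).$$
The remaining mass goes to $h=0$.

Let $z_b$ have blocks $(x_j,y_j)=(\tau b_j,-p\alpha/3)$, and a last coordinate $0$ if $d$ is odd. At $z_b$, every hinge argument is at least $3\tau-p\alpha^2/3\ge\tau$. Block $j$ of the gradient there is
$$(x_j-p\gamma b_j/3,\ \ y_j+p\alpha/3)=(0,0).$$
So $z_b$ minimizes $\mathcal L_{P_b}$. Also $\|z_b\|^2\le m\tau^2+\tau/9\le1/64$, so $(P_b,z_b)$ is a state.

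Let $b$ and $b'$ differ in sign $j$. Let $z$ be $z_b$ with block $j$ replaced by $(0,-\rho/8)$. At $z$, both hinge arguments of block $j$ are zero. Under both $P_b$ and $P_{b'}$, the gradient at $z$ is therefore $(0,-\rho/8)$ in block $j$ and zero elsewhere. Since $\|z\|\le1/4$, the path
$$(P_b,z_b)\to(P_b,z)\to(P_{b'},z)\to(P_{b'},z_{b'})$$
consists of two forget moves and one retain move. Moreover,
$$\mathrm{KL}(P_{b'}\|P_b)=p\gamma\ln\frac{1+\gamma}{1-\gamma}\le3p\gamma^2=\frac{27\tau^2}p.$$

If $T\le cp/\tau^2$, then Lemma B.1 applies by (7). By strong convexity, some instance then has excess risk at least
$$\frac{\tau^2}2\cdot\frac m{20}\ge\frac{d\tau^2}{120}>e.$$
This is a contradiction. Hence
$$T>\frac{cp}{\tau^2}=c\min\left\{\frac1{m\tau^2},\ \frac{\rho^2}{1024\,\tau^3}\right\},$$
which is the claim. $\square$

### B.3 Rare cones

**Lemma B.3.** Let $s=\min\{\rho/\epsilon,\sqrt{e/d}\}$. If $e\le c\,s\sqrt d$, then
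$$T\ge c\min\{ds/e,\ ds^2/e^2\}.$$

*Proof.* Set
$$t=\frac s{32},\qquad u=\frac{480e}t,\qquad p=\frac{\max\{u,u^2\}}d,\qquad k=\lceil8pd\rceil.$$
For $c$ small, we have $u\le\sqrt d/8$, so $p\le1/8$. We also have $t\le J\rho/16$ and $t\sqrt d\le1/32$.

Split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. For $b\in\{\pm1\}^d$, the distribution $P_b$ has three parts.

- With probability $1/4$, it gives $h=-\langle v,\cdot\rangle/(2\sqrt d)$. The coordinates $v_j\in\{\pm1\}$ are independent, with means $\gamma b_j$, where $\gamma=8t\sqrt d\le1/4$.
- For each group $\Gamma$, it gives mass $p$ to the cone $h=\frac12H_t(\|\theta_\Gamma-tb_\Gamma\|)$. These masses total at most $1/4$.
- The remaining mass, at least $1/2$, goes to $h=0$.

The minimizer of $\mathcal L_{P_b}$ is $tb$, and we use the states $(P_b,tb)$. Suppose $\theta$ has $n_\Gamma$ wrong signs in group $\Gamma$, in the sense of Lemma B.1. Then its excess risk is at least
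$$\sum_\Gamma\frac{pt}4\sqrt{n_\Gamma}\ \ge\ \frac{pt}{4\sqrt k}\sum_\Gamma n_\Gamma.$$
If the hypothesis of Lemma B.1 held, then, since $k\le9\max\{1,pd\}$, some instance would have excess risk at least
$$\frac{ptd}{80\sqrt k}\ge\frac t{240}\min\{pd,\sqrt{pd}\}=\frac{tu}{240}=2e.\tag{8}$$

We now join $b$, with $b_j=1$, to the vector $b'$ with that sign flipped. Only coordinate $j$ of $z$ moves. After the first move, the gradient at $z$ is always zero in the other coordinates.

1. *Remove the cone.* Replace the cone of the group containing $j$ by $h=0$. Its gradient at $tb$ is zero, so this is a retain move of cost at most $Tp$.

2. *Walk from $t$ to $-t$.* Put $\eta=2t/J\le\rho/8$ and $w_i=t-i\eta$. At the start of stage $i=0,\dots,J-1$, we have $z_j=w_i$, and the derivative of the objective in coordinate $j$ is $\theta_j-w_i$. Make four moves.

   - By a forget move, set $z_j=w_i-2\eta$. The gradient has norm $2\eta\le\rho/4$.
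   - By a retain move, transfer mass $2\eta$ from $h=0$ to $h=\frac12H_\eta(\theta_j-w_i+2\eta)$. This hinge has zero gradient at $z$.
   - By a forget move, set $z_j=w_{i+1}$. The derivative there is $-\eta+\eta=0$.
   - By a retain move, replace this hinge by $h=\theta_j/2$, which has the same gradient at $z$.

   The walk uses $2J$ forget moves. Its retain moves cost at most $4TJ\eta=8Tt$ in total.

3. *Flip the bias.* We are now at $z=tb'$, with zero gradient. Move the mass $4t$ of $h=\theta_j/2$ back to $h=0$, and at the same time flip the mean of $v_j$. The gradient stays zero, so this is a retain move. Let $q\ge1/2$ be the final mass of $h=0$. The relative entropy in (7) is at most
$$\tfrac34\gamma^2+q\ln\frac q{q-4t}\le48dt^2+8t.$$

4. *Restore the cone,* now centered at $tb'$. This costs at most $Tp$.

Along the path, $\|z\|\le3t\sqrt d\le1/4$, so all these pairs are states. By (8), the total cost bound must exceed $1/100$:
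$$T(2p+8t)+\sqrt{T(24dt^2+4t)}>1/100.$$
Hence $T\ge c\min\{1/p,\ 1/t,\ 1/(dt^2)\}$.

Finally, $1/p\ge c\min\{ds/e,\,ds^2/e^2\}$. Since $ds^2\le e$, we also have $1/t\ge ds/e$ and $1/(dt^2)\ge ds^2/e^2$. $\square$

### B.4 Proof of Theorem 1

Let $s$ and $\tau$ be as in Lemmas B.3 and B.2. Note that $s=\Theta(s_-)$. We show that
$$T\ge c\min\left\{\frac{ds^2}{e^2},\ \frac{ds}e\left(1+\frac{d\rho^2}e\right)\right\}.\tag{9}$$
Since $s\sqrt d=\min\{\sqrt d\rho/\epsilon,\sqrt e\}$, the hypotheses of the theorem imply that of Lemma B.3.

If $\tau>\rho/80$, then $d\rho^2/e=O(1)$, and Lemma B.3 gives (9).

If $\tau\le\rho/80$, then $s=\sqrt{e/d}$ and $d\rho^2/e\ge1$. The right side of (9) is then of order $\min\{1/e,\ d^{3/2}\rho^2/e^{3/2}\}$. When $d\tau\le1/6$, Lemma B.2 gives this bound. When $d\tau>1/6$, we have $ds>1/66$, and Lemma B.3 gives $T\ge c/e$.

This proves (9). Dividing by $T_e^S=O(1/e)$ proves the theorem.

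A retraining algorithm is an exact unlearning algorithm for $\rho=1$. In that case (9) reads $T\ge c/e$, which completes the proof of Lemma 1. $\square$

### B.5 Proof of Proposition 2

For $|\lambda|\le1/2$, let $q(\lambda,\cdot)$ be the quantile function of the density $(1+\lambda v)/2$ on $[-1,1]$. It is continuous and nondecreasing in $\lambda$, and the density has mean $\lambda/3$. The relative entropy between two such densities is at most their $\chi^2$-divergence, which is at most $\frac23(\lambda-\lambda')^2$.

Let $g_1,\dots,g_d$ be continuous nondecreasing functions with $|g_j|\le1/(12\sqrt d)$. Draw $u$ uniformly in $[0,1]^d$, and define $h$ by
$$h(0)=0,\qquad\partial_jh(\theta)=\frac{q\big(6\sqrt d\,g_j(\theta_j),\,u_j\big)}{2\sqrt d}.$$
This is an admissible data point, and $\mathbb E\,\partial_jh(\theta)=g_j(\theta_j)$. Suppose one $g_j$ changes by at most $\eta$ everywhere. Then the law of a gradient, at any query point, changes by at most $24d\eta^2$ in relative entropy.

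Take $t=7\sqrt{e/d}$. The hypotheses give $t\le J\rho/16$ and $t\sqrt d\le1/12$. Let $P_b$ correspond to the constant functions $g_j=-tb_j$, and use the states $(P_b,tb)$. As before, put $\eta=2t/J$ and $w_i=t-i\eta$.

(a) Follow the walk of Lemma B.3, with the same values of $z$. The two retain moves of stage $i$ now change $g_j$ from $-w_i$ to
$$-w_i+\eta H_\eta'(\theta_j-w_i+2\eta),$$
and then to $-w_{i+1}$. Each keeps the gradient at $z$ fixed. By the chain rule for the observed gradients and Pinsker's inequality, each costs at most $\eta\sqrt{12Td}$.

(b) Without access to $\mathcal D_f$, a retain move need not preserve the gradient at $z$. In stage $i$, move $z_j$ to $w_{i+1}$, then change $g_j$ from $-w_i$ to $-w_{i+1}$. Every sample is now a linear function, which reveals no more than one gradient does. The same cost bound holds.

In both cases, the total cost is at most $2J\eta\sqrt{12Td}=28\sqrt{12Te}$. If $T\le c/e$, Lemma B.1 and strong convexity give an instance with excess risk at least $dt^2/40>e$. This is a contradiction. $\square$

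## Appendix C. Useful Lemmas

In this appendix, $F$ is a continuous convex function on a convex body $K\subset\mathbb R^d$. The law $\nu$ has density proportional to $\exp(-F)$ on $K$. All three lemmas are known.

**Lemma C.1.** We have $\mathbb E_\nu F\le\min_KF+d$.

*Proof.* Assume that the minimum is $0$ and is attained at the origin. For $t\ge1$ and $x\in K$, convexity gives $tF(x/t)\le F(x)$. Hence $\int_K\exp(-tF)\ge t^{-d}\int_K\exp(-F)$, with equality at $t=1$. Compare the right derivatives at $t=1$. $\square$

**Lemma C.2** (the logarithmic Sobolev inequality of Bobkov and Ledoux, 2000, with Herbst's argument). If $F$ is $s^{-2}$-strongly convex and $g$ is $\Gamma$-Lipschitz, then
$$\mathbb E_\nu\exp(g-\mathbb E_\nu g)\le\exp(s^2\Gamma^2/2).$$
Consequently, $\nu(g<\mathbb E_\nu g-u)\le\exp(-u^2/(2s^2\Gamma^2))$ for every $u>0$.

**Lemma C.3** (Lovász and Vempala, 2006). Suppose that $K$ has diameter at most $1$ and contains a known ball of radius $r_0$. Suppose also that $\max_K F-\min_K F\le B$ with $B\ge2$. Then one can sample within total variation $\zeta$ of $\nu$ using $\mathrm{poly}\big(d,\ln(B/(r_0\zeta))\big)$ evaluations of $F$, membership tests for $K$ and arithmetic operations.
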